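# Multi-time statistics of the optimal directed polymer in 1+1 dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The position $X_M$ of the maximum $M$ of a curved Kardar-Parisi-Zhang interface is the free end of an optimal directed polymer. We determine the law of the whole polymer. We work at zero temperature, in the directed landscape, with one end fixed and the other end fixed, free on a half-line, or free on the whole line. We compute the joint distribution of $M$ and of the positions of the polymer at any finite number of intermediate times. For the whole line, $X_M$ may be included. The result is a multiple contour integral of derivatives of an explicit Fredholm determinant, integrated over one height variable for each time. It follows from an exact $p\times p$ determinantal formula for Brownian last passage percolation with $p$ lines, whose passage time is the top path of $p$ vicious walkers.

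## Introduction

A cluster growing from a seed develops a rounded, rough front. In $1+1$ dimensions, and for a wide range of growth rules, its fluctuations are expected to belong to the Kardar-Parisi-Zhang (KPZ) class [1,2]. Up to a sign, the height of the front is the ground state energy of a directed polymer attached to the seed. The scaling limit of these energies is the directed landscape $\mathcal L(x,s;y,t)$. It was constructed in Ref. [3], and it governs the polynuclear growth model among others [4]. The curved interface is $h(x,t)=\mathcal L(0,0;x,t)$, and $h(\cdot,1)$ is the Airy$_2$ process minus a parabola [5].

Much less is known exactly about the ground state itself than about its energy. Johansson asked for the law of the free end $X_M$, which is the position of the maximum $M$ of the interface [6]. Rambeau and Schehr found the corresponding joint law for $p$ vicious walkers [7], and the limiting law of $(M,X_M)$ was obtained in Refs. [8,9]. For a polymer with both ends fixed, Liu computed the law of the position at one intermediate time [10]; see Ref. [11] for a stationary setting.

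All these formulas locate the polymer at a single time. At several times, one knows a Brownian bridge limit under upper tail conditioning [12]. There are also exact relations between coalescence probabilities and height covariances [13]. The multi-time formulas of Refs. [14,15] concern heights at prescribed points and do not record where the polymer passes. To our knowledge, no formula has been given for the joint law of its positions at two times.

We consider polymers from $(0,0)$ to a point $(y,1)$ with $y\in Y$, where $Y$ is a point, a closed half-line unbounded to the right, or $\mathbb R$. Let $M=\max_{y\in Y}h(y,1)$. For $0<t<1$, the function
$$x\mapsto h(x,t)+\max_{y\in Y}\mathcal L(x,t;y,1)\tag{1}$$
has almost surely a unique maximizer $\Gamma(t)$. Indeed, its two terms are independent, and the first is locally absolutely continuous with respect to Brownian motion [16]. Continuous geodesics exist between all pairs of points [3], so there is a unique optimal path $\Gamma$. For $Y=\mathbb R$ it ends at $\Gamma(1)=X_M$.

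Given times $t_1<\dots<t_n$ and positions $x_1,\dots,x_n$, we compute the density $P$ defined by
$$\mathrm{Prob}\big[\Gamma(t_j)<x_j,\ h(x_j,t_j)\in ds_j\ \ (1\le j\le n),\ \ M\in ds_{n+1}\big]=P(\mathbf s)\,d\mathbf s .\tag{2}$$
Integration over $s_1,\dots,s_n$ gives the finite-dimensional distributions of $\Gamma$ jointly with $M$. Theorem 1 solves the problem for $p$ Brownian lines, and Theorem 2 gives $P$.

## Method

We cut the polymer at the observation times and use the Markov property in each interval. The propagator of an interval must remember where the polymer entered it. We encode this information in a competition interface [17], and add one spectral parameter to Warren's determinant [18] to follow that interface. This is a Brownian relative of the Bethe ansatz formulas for exclusion processes with second class particles [19]. The main point is that the sum over the polymer's position at each cut then telescopes. What remains can be treated by the integration by parts and the counting variables used for multi-time height distributions [14,15].

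Let $B_1,\dots,B_p$ be independent standard Brownian motions, and set
$$G[(u,l)\to(t,m)]=\max_{u=u_{l-1}\le u_l\le\dots\le u_m=t}\ \sum_{i=l}^m\big(B_i(u_i)-B_i(u_{i-1})\big).$$
For $\mathbf y$ in the chamber $W=\{y_1\le\dots\le y_p\}$, let
$$X_m(t)=\max_{l\le m}\big(y_l+G[(0,l)\to(t,m)]\big).\tag{3}$$
The smallest maximizer $l$ is the *root* of $(t,m)$. The process $X_m$ is a Brownian motion reflected upwards off $X_{m-1}$, and $\mathbf X(t)$ has a density for $t>0$ [18]. For $\mathbf y=0$, $X_p$ is distributed as the top path of $p$ vicious walkers [20]. Under the usual time change from bridges to motions, the flat wall of Ref. [7] becomes a linear wall.

For $1\le i,k\le p$ define
$$D_c(\mathbf y,i;\mathbf y',k)=\det_{1\le l,m\le p}\int\frac{dz}{2\pi \mathrm i}\,z^{m-l}(1-cz)^{\mathbf 1_{l>i}-\mathbf 1_{m>k}}\,e^{tz^2/2+z(y'_m-y_l)} .\tag{4}$$
For $\operatorname{Re}c>0$, the contour is an upward line with $0<\operatorname{Re}z<\operatorname{Re}(1/c)$. Moving it across $1/c$ and keeping the residue continues $D_c$ holomorphically to all $c\ne0$. For $c=0$ the marks $i,k$ play no role, and $D_0(\mathbf y;\mathbf y')$ is the transition density of $\mathbf X$ [18].

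Differentiating one row or one column gives
$$D_c(\mathbf y,i-1;\cdot)=(1+c\,\partial_{y_i})D_c(\mathbf y,i;\cdot),\qquad D_c(\cdot;\mathbf y',k)=(1-c\,\partial_{y'_k})D_c(\cdot;\mathbf y',k-1).\tag{5}$$
A determinant with two proportional rows or columns vanishes. Together with (5), this gives
$$\begin{aligned}\partial_{y_{l+1}}D_c(\mathbf y,i;\cdot)&=0&&\text{on }y_l=y_{l+1},\text{ if }l\ne i,\\ D_c(\mathbf y,i;\cdot)&=D_c(\mathbf y,i+1;\cdot)&&\text{on }y_i=y_{i+1},\\ D_c(\cdot;\mathbf y',k-1)&=D_c(\cdot;\mathbf y',k)&&\text{on }y'_k=y'_{k+1}.\end{aligned}\tag{6}$$

Unless specified otherwise, $\oint$ is over a counterclockwise circle centred at $0$.

**Lemma 1.** *For $\mathbf y\in W$, $t>0$, $1\le i\le p$ and $1\le k<p$,*
$$\mathrm{Prob}_{\mathbf y}\big[\mathbf X(t)\in d\mathbf y',\ \text{the root of }(t,k+1)\text{ exceeds }i\big]=\oint\frac{dc}{2\pi \mathrm i\,c}\,D_c(\mathbf y,i;\mathbf y',k)\,d\mathbf y' .$$

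*Proof.* Let $I(u)$ start at $i$ and increase by one whenever $X_I=X_{I+1}$, stopping at $p$. For $m>i$, we have $I(t)\ge m$ exactly when there are times $u_i\le\dots\le u_{m-1}\le t$ with $X_l(u_l)=X_{l+1}(u_l)$.

The jump times of an optimal path in (3) are such contact times. Conversely, if such times exist, trace back from $(t,m)$, always stepping down at the last contact. This produces an optimal path that reaches line $i$. Hence the root of $(t,k+1)$ exceeds $i$ if and only if $I(t)\le k$.

Let $F$ be smooth, with compact support in the interior of $W$. Let $U(t,\mathbf y,i)$ be the integral of $F(\mathbf y')$ against the proposed formula. We claim that, on $W$,
$$U(0,\mathbf y,i)=F(\mathbf y)\mathbf 1_{i\le k}.\tag{7}$$

Suppose first that $i>k$, and put $v=1/c$. Replacing $1-cz$ by $v-z$ in (4) extracts a factor $v^{i-k}$. Move the contour to the right of $v$. The matrix becomes the sum of a matrix holomorphic at $v=0$ and the rank one matrix
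$$\mathbf 1_{l\le i}\,\mathbf 1_{m>k}\,v^{m-l}e^{tv^2/2+v(y'_m-y_l)}=O(v^{k+1-i}).$$
Thus $D_c=O(v)$ as $v\to0$, and $U$ vanishes identically.

Now suppose that $i\le k$. At $t=0$, the $(l,m)$ entry is a distribution in $u=y'_m-y_l$. It is supported in $u\ge0$ if $m<l$. It is supported in $u\le0$ if $m>l$, since $(1-cz)^{-1}$ corresponds to $ve^{vu}\mathbf 1_{u<0}$.

Take a permutation $\sigma\ne\mathrm{id}$ and let $l$ be the least index that it moves. On the support of its term,
$$y'_{\sigma(l)}\le y_l\le y_{\sigma^{-1}(l)}\le y'_l,$$
which is impossible on the support of $F$. The identity permutation contributes $\prod_{i<l\le k}(1+c\,\partial_{y_l})F$, whose constant term in $c$ is $F$. This proves (7).

For $i\le k$, each term of $U$ is the heat semigroup applied to a smooth function whose derivatives grow at most exponentially. Apply Itô's formula to $U(t-u,\mathbf X(u),I(u))$. The first line of (6) removes the reflection terms, and the second shows that nothing changes when $I$ jumps. Since $\mathbf X$ has Gaussian tails, this process is a martingale, and (7) gives the lemma. ∎

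By (5), for $i,i'\ge2$, the density of $\mathbf X(t)$ on the event that $(t,i')$ has root exactly $i$ is
$$\oint\frac{dc}{2\pi \mathrm i}\ \partial_{y_i}D_c(\mathbf y,i;\mathbf y',i'-1).\tag{8}$$

The free end is handled by the method of images; Ref. [21] contains closely related formulas. For $\kappa\in\{0,1\}$ and $S\in\mathbb R$, let $\psi_m(y)$ be the coefficient of $w^{p-m}$ in
$$e^{w(S-y)}-\kappa\, e^{(-2-w)(S-y)},$$
and set
$$\Psi(\mathbf y)=\mathbf 1_{y_p\le S}\det_{1\le l,m\le p}\big[(-\partial)^{p-l}\psi_m(y_l)\big].\tag{9}$$

**Lemma 2.** *Let $\mathbf y\in W$. If $\kappa=0$, then $\Psi(\mathbf y)=\mathbf 1_{y_p\le S}$. If $\kappa=1$, then $\Psi(\mathbf y)=\mathrm{Prob}_{\mathbf y}[X_p(u)-u\le S\text{ for all }u\ge0]$.*

*Proof.* For $\kappa=0$ the matrix is triangular with unit diagonal.

Let $\kappa=1$. Both exponentials are eigenfunctions of $\frac12\partial^2-\partial$ with eigenvalue $w+w^2/2$. This operator is therefore nilpotent on the span of the $\psi_m$, and its sum over the coordinates annihilates the determinant. The determinant satisfies the reflecting boundary conditions and vanishes at $y_p=S$. Evaluated at $(X_l(u)-u)_l$ and stopped at the wall, it is a martingale.

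Below the wall, the determinant differs from $1$ by at most a polynomial in $\|\mathbf y\|$ times $e^{2(y_p-S)}$. Since $\|\mathbf X(u)\|$ has Gaussian tails on the scale $\sqrt u$, the expectation of this error on the survival event tends to zero as $u\to\infty$. ∎

## Results for $p$ vicious walkers

Start from $\mathbf X(0)=0$. Fix $n\ge2$, times $0<T_1<\dots<T_{n+1}$, and integers $0<k_1\le\dots\le k_n<k_{n+1}=p$. Define
$$M_p=X_p(T_{n+1})\quad(\kappa=0),\qquad M_p=\sup_{u\ge0}\big[X_p(T_{n+1}+u)-u\big]\quad(\kappa=1).$$

For each $j\le n$ we can write $M_p=\max_l(X_l(T_j)+Z_{j,l})$, with $(Z_{j,l})_l$ independent of $\mathbf X(T_j)$. Since $\mathbf X(T_j)$ has a density, the maximizer $\pi_j$ is almost surely unique. It is the line occupied by the optimal polymer at time $T_j$. The finite version of (2) is
$$\mathrm{Prob}\big[\pi_j>k_j,\ X_{k_j}(T_j)\in dS_j\ \ (1\le j\le n),\ \ M_p\in dS_{n+1}\big]=P_p(\mathbf S)\,d\mathbf S .$$

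To express $P_p$, consider a function $f$ holomorphic on $\mathbb C\setminus\{0\}$, with at most a pole at $0$ and Gaussian decay in vertical strips. Integrating upwards along a line $0<\operatorname{Re}\xi<\operatorname{Re}z$, put
$$f^+(z)=\int\frac{d\xi}{2\pi \mathrm i}\frac{f(\xi)}{z-\xi},\qquad f^-=f-f^+,\qquad\langle f\rangle=\int\frac{d\xi}{2\pi \mathrm i}f(\xi).$$
Then $f^-$ extends to an entire function and $f^+$ to a meromorphic one. Both are bounded at infinity in vertical strips. If $f(z)=\int e^{-zu}\varphi(u)\,du$, then $f^\pm$ are the transforms of $\varphi\mathbf 1_{\pm u>0}$, and $\langle f\rangle=\varphi(0)$.

Attach parameters $\theta_j,\epsilon_j,c_j,c'_j$ to each $j=1,\dots,n$. Set
$$\mathcal G_0=1,\qquad\mathcal G_j(z)=z^{k_j}e^{T_jz^2/2+S_jz},\qquad\rho_j(z)=\frac{1-c'_jz}{1-c_jz},\qquad z^*=-2-z .$$
Starting from a function $g_0$, define
$$\begin{aligned}f_j&=g_{j-1}\,\mathcal G_j/\mathcal G_{j-1}&&(1\le j\le n+1),\\ g_j&=\theta_jf_j^-+\rho_j\,\big[f_j^+-f_j^+(1/c_j)\big]+\epsilon_j\langle f_j\rangle&&(1\le j\le n),\\ \lambda(z)&=f^-_{n+1}(z)-\kappa f^-_{n+1}(z^*),\end{aligned}\tag{10}$$
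where $f_j^+(1/c_j)$ means $0$ if $c_j=0$. Let $\Lambda_{lm}$ be the coefficient of $z^{p-m}$ in $\lambda$ when $g_0=z^{-l}$, for $1\le l,m\le p$. Finally, introduce the divided difference
$$\nabla_jF=\frac{F|_{c'_j=c_{j+1}}-F|_{c'_j=c_j}}{c_{j+1}-c_j},\tag{11}$$
read as a derivative when $c_{j+1}=c_j$.

**Theorem 1.** *With $c_1=c_{n+1}=0$,*
$$P_p(\mathbf S)=-\oint\prod_{j=2}^n\frac{dc_j}{2\pi \mathrm i}\oint\prod_{j=1}^n\frac{d\theta_j}{2\pi \mathrm i\,\theta_j^{k_j}}\ \prod_{j=1}^n\big(\nabla_j\partial_{\epsilon_j}\big)\det\Lambda\,\Big|_{\epsilon=0}.\tag{12}$$

*Proof.* **Step 1: the chain of propagators.** Take $S=S_{n+1}$ in (9). By Lemma 2,
$$b(\mathbf y)=\int_WD_0(\mathbf y;\mathbf y')\Psi(\mathbf y')\,d\mathbf y'$$
is the probability that $M_p\le S_{n+1}$ given $\mathbf X(T_n)=\mathbf y$. Here and below, each propagator has the duration of its own interval.

Let $\Phi'$ be a test function. For almost every $\mathbf y$, the derivative of $\mathbb E\,\Phi(\max_l(y_l+Z_{n,l}))$ in $y_i$ equals $\mathbb E[\Phi'(M_p);\pi_n=i\mid\mathbf X(T_n)=\mathbf y]$. Hence $-\partial_{y_i}b$ is the conditional density of $M_p$ on $\{\pi_n=i\}$.

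Moreover, $\pi_{j-1}$ is the root of $(T_j,\pi_j)$ in the interval $[T_{j-1},T_j]$. The Markov property and (8) give
$$P_p=-\sum_{i_j>k_j}\int_{W^n}\prod_{j=1}^nd\mathbf y^j\,\delta(y^j_{k_j}-S_j)\ D_0(0;\mathbf y^1)\prod_{j=2}^n\left[\oint\frac{dc_j}{2\pi \mathrm i}\,\partial_{y^{j-1}_{i_{j-1}}}D_{c_j}(\mathbf y^{j-1},i_{j-1};\mathbf y^j,i_j-1)\right]\partial_{y^n_{i_n}}b(\mathbf y^n).\tag{13}$$

The entries of (4) grow at most exponentially in $u=y'_m-y_l$. Those of the first column decay faster than exponentially as $u\to-\infty$, and those of the last column do so as $u\to+\infty$. Thus, for every $A$, there is a $C$ such that
$$|D_c|\le Ce^{C\|\mathbf y\|-A\|\mathbf y'\|}\qquad(\mathbf y'\in W).$$
The same holds for derivatives, locally uniformly in $c\ne0$, and also for $c=0$. We may therefore exchange the integrals in (13), and integrate by parts with no contribution from infinity.

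**Step 2: telescoping.** Fix $j$, and write $k=k_j$, $c=c_j$, $c'=c_{j+1}$, $\mathbf y=\mathbf y^j$ and $\partial_i=\partial_{y_i}$. Let $a_i$ be the propagator arriving at $(\mathbf y,i)$, and $b_i$ the one leaving $(\mathbf y,i)$. For $j=n$ we take $b_i=b$. The dependence of (13) on $i_j$ is through $\sum_{i>k}a_{i-1}\partial_ib_i$.

By (5), $a_i=(1-c\partial_i)a_{i-1}$ and $b_{i-1}=(1+c'\partial_i)b_i$. Therefore
$$a_{i-1}b_{i-1}-a_ib_i=(c'-c)\,a_{i-1}\partial_ib_i+c\,\partial_i(a_{i-1}b_i).$$
Sum over $i>k$ and integrate over $y_{k+1},\dots,y_p$ in the chamber. By (6), $a_{i-1}b_i=a_ib_{i+1}$ on $y_i=y_{i+1}$. All boundary terms therefore cancel, except the one on $y_k=y_{k+1}$, where $b_{k+1}=b_k$. We obtain
$$(c'-c)\sum_{i>k}\int a_{i-1}\partial_ib_i=\left[\int a_kb_k+c\int_{y_{k+1}=y_k}a_kb_k\right]-\int a_pb_p .\tag{14}$$
The variable $y_k$ has not been differentiated, so the constraint $y_k=S_j$ is preserved.

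Call the bracket in (14) a *cut with parameters $(c,c')$*. The last term is a cut with parameters $(0,0)$, because $a_p$ and $b_p$ carry no spectral factor attached to this time. Applying (14) at every time expresses (13) through an alternating sum of $2^n$ chains of cuts.

Each chain is holomorphic in $c_2,\dots,c_n\ne0$, as is (10). It thus suffices to evaluate the chains when $\operatorname{Re}c_j>0$. In this region, for small $\eta>0$, every entry of (4) multiplied by $e^{-\eta u}$ decays exponentially in both directions, whatever its power of $z$. Also $e^{\eta y}\psi_m(y)$ and its derivatives are bounded for $y\le S$. All the integrals in the next step are therefore absolutely convergent.

**Step 3: reduction to one determinant.** At a cut, the variables form a lower block $y_1,\dots,y_k$ and an upper block $y_{k+1},\dots,y_p$. Within each block, successive columns of the incoming determinant $a$ are successive derivatives. Each row of the outgoing determinant $b$ is minus the derivative of the next.

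Hold $y_k$ and $y_{k+1}$ fixed. Integrate by parts in $y_p,y_{p-1},\dots,y_{k+2}$, in this order, moving one derivative from $a$ to $b$ each time. The boundary term at $y_m=y_{m-1}$ has two equal columns in $a$. The one at $y_m=y_{m+1}$ has two equal rows in $b$, by the preceding integration. Repeat the sweep down to $y_{k+3}$, and so on. All indices in the upper block then equal $k+1$.

Exchanging the roles of $a$ and $b$ and starting from $y_1$ makes all indices in the lower block equal to $k$. The same operation at time $T_{n+1}$, with $\Psi$ as the outgoing determinant, makes all indices equal to $p$.

We can now apply the Cauchy-Binet identity. In the variable $u=y-S_j$, use the measure
$$\theta_j\mathbf 1_{u<0}\,du+\epsilon_j\delta_0\ \text{ on the lower block},\qquad\mathbf 1_{u>0}\,du+c\,\delta_0\ \text{ on the upper block},$$
and extract the coefficient of $\epsilon_j\theta_j^{k-1}$. This places one lower variable at $S_j$ and $k-1$ below it. The upper atom produces the boundary term of (14), and it cannot be used twice because the determinants would vanish. The chain becomes a $p\times p$ determinant of a product of one-particle operators.

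To identify these operators, let $\varphi(u)$ be the incoming function in the lower block, with transform $f_j$. Let $\chi$ have transform $f_j/(1-cz)$, so that $\varphi=\chi-c\chi'$. The transform of $\chi\mathbf 1_{u>0}$ is
$$\chi^+=\frac{f_j^+-f_j^+(1/c)}{1-cz}.$$
The lower block transmits $\theta_jf_j^-+\epsilon_j\langle f_j\rangle$. The upper block receives $\chi'$, and its outgoing rows carry the factor $(1-c'z)/z$. It transmits
$$\frac{1-c'z}{z}\big[z\chi^+-\chi(0)+c\chi'(0)\big]=(1-c'z)\chi^+-\frac{1-c'z}{z}\langle f_j\rangle .$$

The last term and the $\epsilon_j$ term together form a single operator of rank one. The determinant is affine in that operator, so dropping the last term does not change the coefficient of $\epsilon_j$. What remains is the recursion (10). The final integration against $\psi_m$ extracts the coefficient of $z^{p-m}$ in $\lambda$.

Lastly, when $c'=c$ we have
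$$g_j=\theta_jf_j^-+f_j^++\big[\epsilon_j\langle f_j\rangle-f_j^+(1/c)\big].$$
The bracket is again of rank one, so the coefficient of $\epsilon_j$ in the determinant does not depend on $c$. The subtracted cut $(0,0)$ may therefore be replaced by $(c_j,c_j)$. This produces $\nabla_j$ and proves (12). ∎

To take $p$ large, we turn $\det\Lambda$ into a Fredholm determinant. Choose disjoint, piecewise smooth contours as follows.

- $L_1,\dots,L_{n+1}$ run upwards, are vertical outside a bounded set, and are ordered from left to right.
- $R_0,\dots,R_n$ are counterclockwise loops around $0$, nested from outside to inside, to the right of $L_{n+1}$.
- The reflected loop $R_0^*$ lies to the left of $L_{n+1}$.
- Those points $1/c_j$, $1/c'_j$ that are finite lie outside $R_0$ and to the right of $L_{n+1}$.

Let $\Sigma_0=R_0$, $\Sigma_j=L_j\cup R_j$ for $1\le j\le n$, and $\Sigma=\bigcup_{j=0}^n\Sigma_j$. Put $E_j=\theta_1\cdots\theta_j\,\mathcal G_j$, with $\theta_{n+1}=1$, and $\rho_0=1$. Define
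$$A_0(z,z')=\frac1{z-z'},\qquad A_j(z,z')=\frac1{z-z'}\left(\frac{1-c'_jz}{1-c_jz'}-\theta_j\right)+\epsilon_j,\tag{15}$$
$$\mathcal B[f](z)=\int_{L_{n+1}}\frac{d\xi}{2\pi \mathrm i}\left(\frac1{z-\xi}-\frac{\kappa}{z^*-\xi}\right)f(\xi).\tag{16}$$
For $z'\in\Sigma_i$, set
$$K(z,z')=\begin{cases}\mathbf 1_{i<j}\,\dfrac{E_j(z)}{\theta_jE_i(z)}\,A_i(z,z'),&z\in L_j,\\[3mm]\dfrac{E_j(z)}{\rho_j(z)}\left(\dfrac{\mathcal B\big[E_{n+1}A_i(\cdot,z')/E_i\big](z)}{E_{n+1}(z)}-\mathbf 1_{i>j}\dfrac{A_i(z,z')}{E_i(z)}\right),&z\in R_j.\end{cases}\tag{17}$$
Fredholm determinants are taken on $\Sigma$ with the measure $dz/2\pi\mathrm i$.

**Lemma 3.** $\ \det(1-K)=\det\Lambda\,\prod_{j=1}^n\theta_j^{-k_j}$.

*Proof.* The kernel and its derivatives have Gaussian decay in $z$ and at most polynomial growth in $z'$. Thus $K$ is of trace class on $L^2(\Sigma,e^{|z|}|dz|)$.

Let $\Pi$ denote the polar part at $0$, and let $\mathcal P_j$ be the space of polar parts of order at most $p-k_j$, with $k_0=0$. The operator $K$ annihilates the Hardy space of functions on $R_j$ that are holomorphic inside $R_j$. The sum of these Hardy spaces, the spaces $\mathcal P_j$ on $R_j$, and all functions on the $L_j$ is invariant under $K$. On the quotient by this sum, $K$ only maps $R_i$ to $R_j$ with $j<i$, so it is nilpotent.

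It is therefore enough to consider vectors $u$ whose component on $R_j$ is some $q_j\in\mathcal P_j$, and to keep only the polar parts of $Ku$ on the loops.

The block of $K$ on $L_1,\dots,L_n$ is strictly triangular. Eliminate these components by imposing $u=Ku$ on them, which does not change the determinant. Write $e_j(z)=\int_{\Sigma_j}A_j(z,z')u(z')\,dz'/2\pi\mathrm i$, continued meromorphically inside the loops, and put
$$g_j=E_j\sum_{i\le j}\frac{e_i}{E_i},\qquad f_j=g_{j-1}\frac{\mathcal G_j}{\mathcal G_{j-1}},\qquad\lambda=f_{n+1}-\mathcal B[f_{n+1}].$$
Then $g_0=q_0$, and $u=f_j$ on $L_j$. For $j\ge1$, let $r_j(z)=\int_{\Sigma_j}u(z')(z-z')^{-1}dz'/2\pi\mathrm i$, whose polar part is $q_j$. Equation (15) gives
$$g_j=\theta_j(f_j-r_j)+\rho_j\big[r_j-r_j(1/c_j)\big]+\epsilon_j\int_{\Sigma_j}\frac{dz'}{2\pi\mathrm i}\,u(z').\tag{18}$$

Put $d_j=q_j-\Pi f_j$ for $j\ge1$. The change of variables from $(q_0,\dots,q_n)$ to $(q_0,d_1,\dots,d_n)$ is triangular with unit diagonal. On $R_j$ we have $Ku=(g_j-\lambda E_j/E_{n+1})/\rho_j$. By (18), the polar parts of $(1-K)u$ are
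$$\Pi\Big[\frac{\lambda}{E_{n+1}}\Big]\quad(j=0),\qquad\theta_j\Pi\Big[\frac{d_j}{\rho_j}\Big]+\Pi\Big[\frac{\lambda E_j}{\rho_jE_{n+1}}\Big]\quad(j\ge1).$$

The first expression determines $\lambda$ modulo $z^p$, so row operations remove $\lambda$ from the others. Since $\rho_j(0)=1$, the block belonging to $d_j$ has determinant $\theta_j^{p-k_j}$.

The block belonging to $q_0$ is computed with all $d_j=0$. In that case, moving the contour in the definition of $f_j^+$ shows inductively that $r_j=f_j^+$. Thus (18) is the recursion (10), and the two definitions of $\lambda$ agree. Since $E_{n+1}=\theta_1\cdots\theta_nz^p(1+O(z))$, this block has determinant $(\theta_1\cdots\theta_n)^{-p}\det\Lambda$. ∎

## Application to growing interfaces and directed polymers

We return to (2). Set $t_0=x_0=s_0=0$ and $t_{n+1}=1$. The limiting kernel $\mathcal K$ is given by (15)–(17), with
$$E_j(z)=\theta_1\cdots\theta_j\,\exp\Big(-\frac{t_j}{3}z^3+x_jz^2+s_jz\Big),\qquad z^*=-z,\tag{19}$$
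and still $\theta_{n+1}=1$. Each contour now consists of two rays with a common real vertex:

| Contour | Vertices | Angles | Orientation |
|---|---|---|---|
| $L_1,\dots,L_n$ | increasing, in $(-5,-4)$ | $\pm4\pi/5$ | upwards |
| $L_{n+1}$ | $0$ | $\pm2\pi/3$ | upwards |
| $R_0,\dots,R_n$ | increasing, in $(2,3)$ | $\pm\pi/3$ | downwards |

The condition at the far end of the polymer enters only through $\mathcal B$:

- for $Y=\{x_{n+1}\}$, take $\kappa=0$ in (16);
- for $Y=[x_{n+1},\infty)$, take $\kappa=1$;
- for $Y=\mathbb R$, replace (16) by $\mathcal B[f](z)=f(-z)$, so that $x_{n+1}$ drops out.

Let $\mathcal C$ be the counterclockwise circle $|c-\frac12|=\frac12$.

**Theorem 2.** *Let $n\ge2$, $0<t_1<\dots<t_n<1$ and $x_1,\dots,x_{n+1}\in\mathbb R$. For each of the three sets $Y$, the measure (2) has the density*
$$\boxed{\ P(\mathbf s)=(-1)^n\oint_{\mathcal C^{n-1}}\prod_{j=2}^n\frac{dc_j}{2\pi \mathrm i}\oint_{|\theta_j|=1}\prod_{j=1}^n\frac{d\theta_j}{2\pi \mathrm i}\ \prod_{j=1}^n\big(\nabla_j\partial_{\epsilon_j}\big)\det(1-\mathcal K)\,\Big|_{\epsilon=0}\ }\tag{20}$$
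*where $c_1=c_{n+1}=0$. The Fredholm series converges absolutely, and the integrand is continuous on the compact domain of integration.*

*For $Y=\mathbb R$, one may also take $t_n=1$, so that $\Gamma(t_n)=X_M$. The measure (2) is then carried by $s_{n+1}>s_n$, where (20) holds.*

*Proof.* We first treat the point and the half-line. Put $\delta=p^{-1/3}$ and
$$k_j=\lfloor pt_j\rfloor,\qquad T_j=pt_j+2x_jp^{2/3},\qquad S_j=k_j+T_j+s_jp^{1/3}.$$

**Step 1: an exact change of variables.** Insert Lemma 3 into (12). Set $z=-1+\delta\zeta$ and $\tilde c=\delta c/(1+c)$, so that
$$1-cz=(1+c)(1-\tilde c\,\zeta),\qquad\zeta^*=-\zeta .$$
In each term of the divided differences, let $\mu_j=(1+c'_j)/(1+c_j)$, $\theta_j=\mu_j\tilde\theta_j$ and $\epsilon_j=\mu_j\tilde\epsilon_j/\delta$. Up to conjugation by a constant on each $\Sigma_j$, the kernel keeps the form (17) in the new variables. The function $\mathcal G_j$ is replaced by
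$$\frac{\mathcal G_j(z)}{\mathcal G_j(-1)}=\exp\Big(k_j\,\omega(\delta\zeta)+\tfrac12(T_j-k_j)\delta^2\zeta^2+s_j\zeta\Big),\qquad\omega(w)=\log(1-w)+w+\frac{w^2}2.\tag{21}$$

The determinant is a Laurent polynomial in the $\tilde\theta_j$, so we may take $|\tilde\theta_j|=1$. Using $c_1=c_{n+1}=0$, we also have
$$d\theta_j\,\partial_{\epsilon_j}=\delta\,d\tilde\theta_j\,\partial_{\tilde\epsilon_j},\qquad\frac{\prod_{j=2}^ndc_j}{\prod_{j=1}^n(c_{j+1}-c_j)}=\delta\,\frac{\prod_{j=2}^nd\tilde c_j}{\prod_{j=1}^n(\tilde c_{j+1}-\tilde c_j)} .$$
The total factor $\delta^{n+1}$ cancels the Jacobian from $\mathbf S$ to $\mathbf s$. A large counterclockwise circle in $c$ becomes a small clockwise circle around $\tilde c=\delta$. Reversing these $n-1$ circles turns the sign in (12) into $(-1)^n$. We now drop the tildes.

**Step 2: convergence of the formula.** In the $\zeta$ plane, follow each ray in the table for a length $\eta p^{1/3}$, with $\eta$ small and fixed. Continue the contours $L_j$ vertically. Close the contours $R_j$ on the right by circular arcs centred at $\zeta=p^{1/3}$. These contours are ordered as required in Lemma 3. Their mutual distances, and the distance from $-R_0$ to $L_{n+1}$, are bounded below uniformly in large $p$.

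On the rays we use $\omega(w)=-w^3/3+O(w^4)$. On the vertical parts, where $w=a+\mathrm iy$ with $a<0$,
$$\partial_y\operatorname{Re}\omega=\frac{y}{(1-a)^2+y^2}-y<0\qquad(y>0),$$
and $\operatorname{Re}\omega\sim-y^2/2$ at infinity. On the arcs, where $w=1-re^{\mathrm i\phi}$ with $r<1$,
$$\partial_\phi\operatorname{Re}\omega=2r\sin\phi\,(1-r\cos\phi)>0\qquad(0<\phi<\pi).$$
Hence, for $i<j$, the ratio $|E_j/E_i|$ on the contours $L$ and its inverse on the contours $R$ are at most $Ce^{-|\zeta|^2/C}$. This bound is uniform in $p$ and locally uniform in $\mathbf x,\mathbf s$. These are exactly the ratios that occur in (17).

If $1/c$ is at distance at least $\frac12$ from the contours, then $|1-c\zeta|^{-1}\le1+2|\zeta|$ on them. This holds on $\mathcal C$, which is the image of the line $\operatorname{Re}(1/c)=1$. For each $p$, it also holds on a thin closed annulus just inside $\mathcal C$.

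For such parameters and $|\epsilon_j|\le1$, the kernel and each of its derivatives in the $c'_j$ and $\epsilon_j$ are bounded by
$$Ce^{-|\zeta|/C}(1+|\zeta'|)^C.\tag{22}$$
By Hadamard's inequality, the $r$th term of the Fredholm series, with the required derivatives, is at most $C^rr^{r/2+2n}/r!$. The divided differences (11) are controlled by the same derivatives. The integrand is therefore continuous and uniformly bounded, also at $c_j=0$.

Cauchy's theorem now lets us move each $c_j$ contour to $\mathcal C$. Since (21) tends to the exponential in (19), dominated convergence shows that $p^{(n+1)/3}P_p(\mathbf S)$ tends to the right side of (20), locally uniformly in $\mathbf s$.

**Step 3: convergence of the polymer.** We use three results of Ref. [3], rewritten by Brownian scaling.

(a) By Theorem 1.5, in a suitable coupling,
$$p^{-1/3}\Big(G\big[(ps+2xp^{2/3},\lfloor ps\rfloor)\to(pt+2yp^{2/3},\lfloor pt\rfloor)\big]-2p(t-s)-2p^{2/3}(y-x)\Big)$$
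converges in probability to $\mathcal L(x,s;y,t)$, uniformly on compact subsets of $\{s<t\}$. Here the Brownian lines are indexed by $\mathbb Z$.

(b) By Theorems 1.7 and 1.8, the rescaled optimal path between two fixed points converges uniformly to the geodesic between them.

(c) By Proposition 2.7, with probability at least $1-Ce^{-A^{3/2}/C}$,
$$X_p(pu)\le2p\sqrt u+p^{1/3}\sqrt u\,\big[A+C\log^{2/3}(1+p^{1/3}|\log u|)\big]\quad\text{for all }u>0 .$$

Since $2\sqrt u-u=1-(\sqrt u-1)^2$, (a) and (c) show that the rescaled free end is tight when $\kappa=1$. Let $\sigma_j$ be the time at which the optimal polymer leaves line $k_j$. Optimal paths with a common start are ordered by their ends, so (b) shows that $(\sigma_j-pt_j)/(2p^{2/3})$ is tight too.

This variable maximizes the finite version of (1). By (a) and the uniqueness of the maximizer, it converges to $\Gamma(t_j)$. The convergence holds jointly with that of the rescaled $X_{k_j}(T_j)$ to $h(x_j,t_j)$, and of the rescaled $M_p$ to $M$.

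Almost surely, $\pi_j>k_j$ is equivalent to $\sigma_j<T_j$. Testing against a continuous, compactly supported function of $\mathbf s$ proves (20) whenever no $x_j$ is an atom of $\Gamma(t_j)$. Both sides of the tested identity are continuous as $x_1,\dots,x_n$ increase to a limit, so it holds for all $\mathbf x$.

**Step 4: the whole line.** Take $Y=[x_{n+1},\infty)$ and let $x_{n+1}\to-\infty$. With probability tending to one, $M$ and $\Gamma$ coincide with those for $Y=\mathbb R$.

In (16), move $L_{n+1}$ to the contour with vertex $-4$ and angles $\pm4\pi/5$. The only pole crossed is $\xi=-z$, and it contributes $f(-z)$. On the new contour $\operatorname{Re}\xi^2\ge16$, while $\operatorname{Re}z^2\le27/2$ on every $R_j$. The remaining integral depends on $x_{n+1}$ only through $e^{x_{n+1}(\xi^2-z^2)}$. It therefore tends to zero, and the bound (22) is preserved. This proves (20) for $Y=\mathbb R$.

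Finally, let $t_n\uparrow1$. The reflection term of $\mathcal K$ contains the factor
$$\exp\Big(\frac{2-t_i-t_j}3z^3+(x_j-x_i)z^2-(2s_{n+1}-s_i-s_j)z\Big).$$
Its cubic decay is lost only when $i=j=n$. In that case it still decays exponentially on $R_n$ if $s_{n+1}>s_n$. All other terms keep their cubic decay, so (22) holds uniformly and the formula converges.

On the probabilistic side, $\Gamma$ and $h$ are continuous, and $X_M$ is the unique maximizer of $h(\cdot,1)$ and has a density [8]. Thus $X_M\ne x_n$ and $M>h(x_n,1)$ almost surely. The last assertion follows. ∎

As a check, the same computation with no observation times gives $\mathrm{Prob}[M\le s]=\det(1-\mathcal K)$. For $Y=\mathbb R$ the kernel is $-e^{2z^3/3-2sz}/(z+z')$ on $R_0$. This is the determinantal form [22] of the Tracy-Widom distribution $\mathcal F_1(2^{2/3}s)$, in agreement with Ref. [6].

## Conclusion

Equations (12) and (20) give the multi-time distributions of the optimal polymer, jointly with its energy, for Brownian last passage percolation with $p$ lines and for the directed landscape. For a fixed end, (20) yields all finite-dimensional distributions of the directed geodesic. For a free end, it extends the joint law of $(M,X_M)$ to the entire path that leads to the maximum of the curved interface.

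The results are restricted to zero temperature. The height integrations in (2) are to be performed after the contour integrations in (20), and we have not evaluated these integrals numerically. The case $n=2$ is the natural place to begin, since it determines the covariance of $\Gamma(t_1)$ and $\Gamma(t_2)$.
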